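# Generalization Without Student Specialization in Rectified Networks With Uniform Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a ReLU student and a ReLU teacher on inputs uniform on $[-1,1]^d$, and ask how small the loss can be when no student node is aligned with the teacher. For a teacher node with a random direction, we construct a two-layer student with at most $2d$ nodes, each *exactly orthogonal* to the teacher, whose population loss is $O(d^{-1/2})$. On Gaussian inputs such a student does no better than a constant. We then determine the tradeoff between width, angle and loss. Among students with $n\le d$ nodes and polynomially bounded weights, all at angle at least $\theta$ from the teacher, the least loss is
$$\frac{\sin^3\theta}{1+n(\cos\theta+d^{-1/2})}$$
up to logarithmic factors. The gradient tolerance $\epsilon/(n^{3/2}\sqrt d)$ in the specialization theorem of Tian (2020) therefore cannot be raised above $\tilde O(\epsilon/\sqrt n)$, and we prove a matching guarantee for per-sample errors on the cube. The construction extends to any depth: if the teacher's first layer has a fixed number of random directions, the student's first layer can be orthogonal to all of them while the loss tends to zero.

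## 1 Introduction

A common explanation for the success of neural networks is that their hidden nodes recover the features that generated the data. The *teacher-student* setting makes this testable. The labels come from a fixed network, and one can check whether each teacher node acquires a student node pointing in its direction. This is called *specialization* (Saad & Solla, 1995).

Tian (2020) proved that small per-sample gradients force specialization, with no parametric assumption on the inputs. For a one-node teacher and a student of width $n$ in dimension $d$, alignment to accuracy $\epsilon$ follows from a gradient tolerance of order $\epsilon/(n^{3/2}\sqrt d)$. Later thresholds for Gaussian inputs are free of $d$ and at most logarithmic in $n$, and Tian's experiments behave alike on Gaussian and uniform inputs. One might expect the polynomial loss to be an artifact of the proof.

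In this paper, we show that a polynomial loss is necessary, already on the uniform inputs of those experiments. Moreover, **a student can generalize while every one of its hidden weights is orthogonal to the teacher**. The teacher's kink does not have to come from a student node. The edge of the input distribution can supply it.

Our results go beyond earlier work in three ways. **(1)** Splitting a teacher node into two nodes at angle $\theta$ gives loss of order $\theta^3$ (Zhou et al., 2021), and on Gaussian inputs polynomially bounded students can gain only logarithms over this. On the cube we gain a factor of the width, and the angle can reach $\pi/2$. **(2)** We prove a matching lower bound that allows biases, signed output weights and arbitrarily close student nodes. **(3)** We identify $\epsilon/\sqrt n$, up to logarithms, as the per-sample threshold for specialization on the cube when $n\le d$.

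## 2 Related Works

**Specialization on Gaussian inputs.** For absolute-value students with positive output weights, Zhou et al. (2021) show that small loss $J$ forces a student node within angle $O(J^{1/3})$ of each teacher node, at any width. Zhou & Ge (2024) treat signed ReLU students with weight decay. Becchetti et al. (2026), building on Panigrahi et al. (2020) and on work of Song, bound the least eigenvalue of the Gram matrix of $n$ pairwise $\theta$-separated bias-free ReLUs below by $c\theta^3/\log^{3/2}n$. The replica analysis of Barbier et al. (2025) predicts that an unspecialized two-layer student near interpolation learns only the linear and quadratic parts of its teacher.

Our lower bound uses a test function, as Zhou et al. do. Their Hermite argument is not available on the cube, and our test function is instead adapted to the student.

**Non-Gaussian inputs.** Bruna et al. (2023) extend the Gaussian picture of single-node students to other distributions. In comparison, we show that the picture changes for wide students, even with independent coordinates.

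**Origins of the ideas.** Averaging randomly shifted thresholds is dithering (Gray & Stockham, 1993), and Nair & Hinton (2010) view a ReLU as a sum of shifted binary units. It is classical that the center of a uniform sample can be estimated far better than by its mean (see Port & Stone, 1974). So $\sum_jx_j$ is nearly determined by the component of $x$ orthogonal to $(1,\dots,1)$. To our knowledge, the realization by one hidden layer and its optimal rate are new. We also use moment matching by a polynomial correction, as in Diakonikolas et al. (2017).

## 3 Mathematical Framework

**Notation.** The coordinates of $x\in\mathbb R^d$ are independent with the uniform law $\mu$ on $[-1,1]$, and $d\ge3$. We write $\sigma(s)=\max(s,0)$ and use $c,C$ for positive absolute constants. Until Section 5.2 the teacher is one node,
$$f^*(x)=\sigma(t),\qquad t=w^\top x+b,\qquad \|w\|_2=1,\quad |b|\le1 .$$
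A student of *width* $n$ is
$$f(x)=v_0+\sum_{i=1}^n v_i\,\sigma(u_i^\top x+b_i),\qquad \|u_i\|_2=1 .$$
Its *size* is $|v_0|+\sum_i|v_i|(1+|b_i|)$, and its *loss* is $J(f)=\mathbb E(f-f^*)^2$. Node $i$ has angle $\theta_i=\arccos|u_i^\top w|$.

**Definition 1 (Alignment).** A student is *$\theta$-unspecialized* if $\theta_i\ge\theta$ for all $i$. Node $i$ is *$\epsilon$-aligned* if $\sin\theta_i\le\epsilon$ and $|\operatorname{sign}(u_i^\top w)\,b_i-b|\le\epsilon$.

This is Tian's notion of alignment, with the two orientations of a hyperplane identified.

**Gradient condition.** The gradient backpropagated to node $i$ is
$$g_i(x)=\mathbb I[u_i^\top x+b_i>0]\;v_i\,(f^*(x)-f(x)).$$
Tian's Theorem 3 assumes an *observer* $o$, a student node that is active on a fixed fraction of the data near the teacher's boundary. It also assumes $\|g(x)\|_\infty\le|v_o|\gamma$ on a dataset augmented with points $x\pm he_j$, for a small step $h$. It concludes that some node is $\epsilon$-aligned when the *tolerance* $\gamma$ is of order $\epsilon/(n^{3/2}\sqrt d)$. With the teacher-aware points $x\pm hw$, the factor $\sqrt d$ is dropped.

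Our starting point is that counting the coordinates near an edge of the cube computes a ReLU.

**Lemma 1 (Counting Rule).** *Let $I$ be a set of coordinates and $m\ge1$. Let $\rho_j>0$ satisfy $R:=\sum_{j\in I}\rho_j\ge1$ and $\sum_{j\in I}\rho_j^2\le m$. Put*
$$\tau_j=\frac{1+x_j}{\rho_j},\qquad F(s)=\frac2R\,\#\{j\in I:\tau_j\le s\}.$$
*For $z\ge1$, with probability at least $1-4e^{-z}$, we have $|F(s)-\sigma(s)|\le C_mz/\sqrt R$ for all $|s|\le5\sqrt{mz}$.*

**Remark.** The bound is uniform in $s$. We may therefore substitute $s=t$, although $t$ depends on the coordinates being counted.

## 4 Simple Example: One Teacher Node and Orthogonal Students

Let $\bar x$ be the mean of the coordinates, and take $f^*(x)=\sigma(\sqrt d\,\bar x)$. Consider the threshold network
$$f(x)=\frac{2}{\sqrt d}\sum_{j=1}^d\mathbb I[x_j-\bar x\le-1].\tag{1}$$
Each form $x_j-\bar x$ is orthogonal to the teacher. If $\bar x<0$, no term fires. If $\bar x>0$, about $d\bar x/2$ coordinates lie in $[-1,-1+\bar x]$, so $f\approx\sqrt d\,\bar x$. A threshold is approximated by two ReLUs, and the same idea applies to any teacher direction.

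**Theorem 1 (Orthogonal Students).** *Let $1\le k\le d$, and let $R$ be the sum of the $k$ largest values $|w_j|$. There is a student of width at most $2k$ and size $O(k^2)$, with $u_i\perp w$ for all $i$, such that*
$$J(f)\le\frac{C}{1+R}.$$

For $k=d$ the loss is at most $C/\|w\|_1$. This is $O(d^{-1/2})$ for a typical direction. On Gaussian inputs, the output of any such student is independent of $f^*$.

All proofs are in the Appendix.

## 5 Main Theorems

### 5.1 Two Layer Case

A second construction reaches a prescribed angle.

**Theorem 2 (Unspecialized Students at a Given Angle).** *Let $1\le k\le d/2$, and let $0<\theta<\pi/2$ satisfy $\cot\theta\ge6/\sqrt d$. Every teacher node has a $\theta$-unspecialized student of width at most $4k$ and size $O(k^2)$ with*
$$J(f)\le\frac{C\sin^3\theta}{1+k\cos\theta}.$$

For the converse, the teacher's boundary must pass through the data.

**Assumption 1.** $\|w\|_\infty\le1/2$, and the density of $t$ at $0$ is at least $1/10$.

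The density condition always holds when $b=0$.

**Theorem 3 (Lower Bound on the Loss).** *Let Assumption 1 hold, and let $n\ge1$, $B\ge2$ and $0<\theta\le\pi/2$. Every $\theta$-unspecialized student of width at most $n$ and size at most $B$ has*
$$J(f)\ge\frac{c}{\log^{23}(4nB/\theta)}\cdot\frac{\sin^3\theta}{1+n(\cos\theta+\|w\|_\infty)} .$$

*Proof sketch.* We test $f^*-f$ against a function that oscillates rapidly in $t$. Under a smooth input law, misaligned nodes would average out. Smoothing all $d$ edges would require a change of measure with exponentially large norm. However, each student node can exploit only logarithmically many coordinates. We expand the smoothing density over subsets of coordinates, and keep only the subsets that a single node can exploit. The squared norm is then linear in $n$.

**Remark.** Theorem 3 also applies to a node of a wider two-layer teacher that is at angle at least $\theta$ from the other teacher nodes. Divide by its output weight and count the other teacher nodes as student nodes.

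**Corollary 1 (Sharp Tradeoff).** *Let $w$ be a uniformly random unit vector and $b=0$. With probability $1-o(1)$ as $d\to\infty$, the following holds for all $4\le n\le d$ and $1/d\le\theta\le\pi/2$. The infimum $J^\star$ of the loss over $\theta$-unspecialized students of width at most $n$ and size at most $d^3$ satisfies*
$$\frac{c}{\log^{24}d}\;\le\;J^\star\cdot\frac{1+n(\cos\theta+d^{-1/2})}{\sin^3\theta}\;\le\;C .$$

We now return to finite datasets and per-sample gradients.

**Theorem 4 (Per-sample Threshold).** *Let $0<\epsilon\le1/20$ and $0<\delta<1$, and let $D$ consist of $N$ independent inputs.*

*(a) Let $6\le n\le d$. Every teacher node has a student of width at most $n$, with no $\epsilon$-aligned node and with a node $o$ having $v_o>0$, such that the following holds with probability at least $1-\delta$. At all points $x\pm he_j$ and $x\pm hw$ with $x\in D$ and $0\le h\le1$, node $o$ is active and*
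$$\|g\|_\infty=v_o\,|f^*-f|\le v_o\cdot C\epsilon\sqrt{\frac{\log(8N/\delta)}{n}} .$$

*(b) Let Assumption 1 hold, $B\ge2$ and $N\ge\mathrm{poly}(n,d,B,1/\epsilon)\log(2/\delta)$. With probability at least $1-\delta$, every student of width at most $n$ and size at most $B$ that satisfies*
$$\max_{x\in D}|f^*(x)-f(x)|\le\frac{c\,\epsilon}{\sqrt n\,\log^9(4nB/\epsilon)}$$
*has an $\epsilon$-aligned node.*

**Remark.** Part (a) limits any improvement of Tian's tolerance on polynomial-size datasets, even with a perfect observer and both kinds of augmentation. Part (b) needs no augmentation. Its hypothesis follows from the gradient condition with the same tolerance whenever the observer is active on all of $D$.

### 5.2 Multi-layer Case

Now let the teacher have any depth. Its first layer has $m$ nodes, with unit weights $w_1,\dots,w_m$ and biases in $[-1,1]$. The remaining layers form an $L$-Lipschitz map. The students below have the teacher's depth, at most $2dm$ first-layer nodes, and the teacher's widths in all higher layers.

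**Theorem 5 (Unspecialized Lowest Layer).**

*(a) There is a student with loss at most $CL^2\sum_p1/\|w_p\|_1$ whose first-layer unit weights satisfy $|u_i^\top w_p|\le3\max_q\|w_q\|_\infty$ for all $i,p$.*

*(b) Fix $m$, and let the $w_p$ be independent uniformly random unit vectors. With probability $1-o(1)$ as $d\to\infty$, there is a student with loss at most $C_mL^2d^{-1/(m+1)}$ and with $u_i\perp w_p$ for all $i,p$.*

For $m\le d$ random directions, the overlaps in (a) are $O(\sqrt{\log d/d})$, as for a randomly initialized student. In (b), the student discards the whole subspace on which the teacher depends.

## 6 Discussions

**Gaussian and uniform inputs differ polynomially.** For comparison we recall the standard Hermite argument. Let $x$ be standard Gaussian and $b=0$, and project onto the Hermite polynomials in $w^\top x$ of degree at least $Q$. The teacher retains norm at least $cQ^{-3/4}$. A $\theta$-unspecialized student of size $B$ retains at most $B\cos^Q\theta$. Hence $J\ge c\,\theta^3/\log^{3/2}(4B/\theta)$ at every width. On the cube, Theorem 2 gives $O(\theta^3/n)$ for small $\theta$ and $4\le n\le d$.

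**Edges matter.** Suppose the coordinates have finite variance and a smooth density $\pi$ with Fisher information $\mathcal I$. Let $S=-\sum_jw_j\pi'(x_j)/\pi(x_j)$. For an orthogonal student, integration by parts gives $\mathbb E[(f^*-f)S]=\mathbb P(t>0)$, so $J\ge\mathbb P(t>0)^2/\mathcal I$. This is the van Trees argument. Theorem 1 is possible because the uniform law has infinite Fisher information.

**Pruning and correlation.** Tian shows that at zero gradient, given enough observers, unspecialized nodes contribute nothing. In Theorem 1 they carry the entire output while the loss vanishes. Activation correlations also miss this student. Each node of (1), or of its ReLU version, is active with probability $O(d^{-1/2})$. By Cauchy–Schwarz, its normalized correlation with the teacher tends to zero.

## 7 Conclusion and Future Work

On uniform inputs, generalization does not require specialization, and for $n\le d$ we have determined its price up to logarithms. These results describe what small loss or small gradients can certify. We do not claim that SGD from a random initialization finds our students. The lower bounds assume bounded size, and their logarithmic exponents are not optimized. The sharp tradeoff for $n\gg d$ remains open.

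# Appendix

## A Mathematical Framework

We use four standard facts. Here $u$ is any unit vector.

- **(F1)** $\mathbb P(|u^\top x|>s)\le2e^{-s^2/2}$ (Hoeffding). In particular, a student of size $B$ has $\|f\|_4\le CB$.
- **(F2)** The density of $u^\top x$ is at most $1/\sqrt2$ everywhere (Ball, 1986) and at least $1/2$ at the origin (Hensley, 1979).
- **(F3)** The characteristic function $\hat\mu(\xi)=\sin\xi/\xi$ satisfies $|\hat\mu(\xi)|\le(1+\xi^2/3)^{-1/2}\le e^{-\min(\xi^2,1)/7}$. The first inequality is $\csc^2\xi\ge\xi^{-2}+1/3$.
- **(F4)** If $G,G'\in L^2(\mathbb R)$, then $G(y)=\int\tilde G(\omega)e^{\mathrm i\omega y}d\omega$ with $\|\tilde G\|_1\le\|G\|_2+\|G'\|_2$.

### A.1 Lemma 2

**Lemma 2.** *Let $\tau_j$ be independent real random variables, $\omega_j\in[0,1]$, and $N(s)=\sum_j\omega_j\mathbb I[\tau_j\le s]$. Let $S\le\infty$, $A\ge\sum_j\mathbb P(\tau_j\le S)$ and $z\ge1$. With probability at least $1-4e^{-z}$,*
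$$Z:=\sup_{s\le S}|N(s)-\mathbb EN(s)|\le4\max(\sqrt{zA},\,z).$$

*Proof.* Let $\varepsilon_j$ be independent signs and $0<\lambda\le1$. By symmetrization,
$$\mathbb Ee^{\lambda Z}\le\mathbb E\exp\Big(2\lambda\sup_{s\le S}\Big|\sum_j\varepsilon_j\omega_j\mathbb I[\tau_j\le s]\Big|\Big).$$
Given the $\tau_j$, these sums are partial sums of a symmetric walk. Lévy's maximal inequality and $e^{|y|}\le e^y+e^{-y}$ bound the right side by
$$4\,\mathbb E\exp\Big(2\lambda\sum_j\varepsilon_j\omega_j\mathbb I[\tau_j\le S]\Big)\le4e^{A(\cosh2\lambda-1)}\le4e^{3\lambda^2A}.$$
Hence $\mathbb P(Z>3\lambda A+z/\lambda)\le4e^{-z}$. Take $\lambda=\min(1,\sqrt{z/A})$. ∎

### A.2 Lemma 1

*Proof.* Since $\tau_j$ is uniform on $[0,2/\rho_j]$,
$$\mathbb EF(s)=\sigma(s)-\frac1R\sum_j\rho_j\,\sigma(s-2/\rho_j).$$
For $a>0$ we have $\sigma(s-a)\le s^2/(4a)$. So $|\mathbb EF(s)-\sigma(s)|\le ms^2/(8R)$. Apply Lemma 2 with $S=5\sqrt{mz}$ and $A=RS/2$. On its event, for $|s|\le S$,
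$$|F(s)-\sigma(s)|\le\frac{mS^2}{8R}+\frac8R\max\big(\sqrt{zRS/2},\,z\big)\le\frac{C_mz}{\sqrt R}.\qquad∎$$

## B Constructions

The soft threshold $H_\eta(y)=(\sigma(y)-\sigma(y-\eta))/\eta$ uses two nodes and satisfies
$$\mathbb I[y\ge\eta]\le H_\eta(y)\le\mathbb I[y\ge0].$$
The zero student has no nodes and has loss at most $4/3$.

### B.1 Theorem 1

*Proof.* If $R<3$, use the zero student. Otherwise reflect coordinates so that all $w_j\ge0$. Among the $k$ largest coordinates, let $I$ contain those with $w_j\ge1/k$. Their sum $R'$ is at least $R-1\ge2$. Put $\tau_j=(1+x_j)/w_j$, $\eta=1/R'$ and
$$f(x)=\frac2{R'}\sum_{j\in I}H_\eta(t-\tau_j).$$
The affine function $t-\tau_j$ has gradient $w-e_j/w_j$, which is nonzero and orthogonal to $w$. Its gradient and constant term are $O(k)$, and each ReLU has coefficient $\pm2$. So the size is $O(k^2)$.

Let $F$ be as in Lemma 1, with $\rho_j=w_j$ and $m=1$. Then $F(t-\eta)\le f\le F(t)$. By (F1), $|t|\le1+\sqrt{2z}$ except with probability $2e^{-z}$. Thus $|f-f^*|\le Cz/\sqrt{R'}$ except with probability $6e^{-z}$, for every $z\ge1$. Integrating this tail gives $J\le C/R'$. ∎

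### B.2 Theorem 2

*Proof.* Put $a=8\tan\theta$. If $a>k$, then $\sin\theta\ge1/9$ and $k\cos\theta<8$, so the zero student suffices. Assume $a\le k$.

Relabel so that $1,\dots,k$ are the coordinates with the smallest $|w_j|$. Then $|w_j|\le\sqrt{2/d}$ for $j\le k$, and $\sum_{j>k}w_j^2\ge1/2$. Put
$$U_j=\frac{1+x_j}2,\qquad a_j=a\Big(1+\frac{j-1/2}{k}\Big),\qquad\eta=\frac ak,$$
$$\Phi(s,x)=\frac1k\sum_{j=1}^k\Big[a_jH_\eta(s-a_jU_j)+\tfrac12\sigma(s-a-aU_j)+\tfrac12\sigma\big(s-a-a(1-U_j)\big)\Big].$$
The student is $f(x)=\Phi(t,x)$. It has $4k$ nodes and size $O(k(1+a))=O(k^2)$.

*Angles.* Each node has direction $w\pm\lambda e_j$ with $\lambda\ge a/2$. The cotangent of its angle is at most
$$\frac{1+\lambda|w_j|}{\lambda\sqrt{1-w_j^2}}\le\frac4a+\frac3{\sqrt d}\le\cot\theta .$$

*Error.* The first terms of $\Phi$ sum to a value between $F(s-\eta)$ and $F(s)$, where now $F(s)=\frac1k\sum_ja_j\mathbb I[a_jU_j\le s]$. The mean of $F$ is the 1-Lipschitz function
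$$\bar F(s)=\sigma(s)-\frac1k\sum_j\sigma(s-a_j).$$

The remaining terms sum to $\int_{-\infty}^sG((y-a)/a)\,dy$, where $G$ is the empirical distribution function of the $2k$ numbers $U_j,1-U_j$. The sum $\frac1k\sum_j\sigma(s-a_j)$ has the same form, with the $k$ numbers $(j-1/2)/k$. These two distribution functions agree outside $[0,1]$. They differ by at most $\Delta+1/k$, where $\Delta$ is the Kolmogorov distance between the empirical law of the $U_j$ and the uniform law. Therefore
$$|\Phi(s,x)-\sigma(s)|\le\frac ak+\sup_{s'\le s}|F(s')-\bar F(s')|+\min(a,|s|)\Big(\Delta+\frac1k\Big).\tag{2}$$
By Lemma 2 and $\Delta\le1$, we have $\Delta\le4\sqrt{z/k}$ except with probability $4e^{-z}$.

*Case 1: $a>1$.* Apply Lemma 2 to $F$ with $\omega_j=a_j/(2a)$, $S=1+\sqrt{2z}$ and $A=kS/a$. With (F1) and (2), this gives $|f-f^*|\le Cz\sqrt{a/k}$ except with probability $10e^{-z}$. So $J\le Ca/k$. This is the claimed bound, because $\sin\theta\ge1/9$ and $k\cos\theta\ge8\sin\theta$.

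*Case 2: $a\le1$.* Apply Lemma 2 with $S=\infty$ and $A=k$, and note that $|F-\bar F|\le2a$ always. By (2), except with probability $8e^{-z}$,
$$Z(x):=\sup_s|\Phi(s,x)-\sigma(s)|\le Ca\sqrt{z/k}.\tag{3}$$
On the cube, $\Phi(s,x)=0$ for $s\le0$. Also $\Phi(s,x)=s$ for $s\ge3a$, since the $a_j$ have mean $3a/2$. Hence $|f-f^*|\le Z\cdot\mathbb I[0\le t\le3a]$.

The variable $Z$ depends only on $x_1,\dots,x_k$. Given these, $t$ has density at most $1$ by (F2). So $J\le3a\,\mathbb EZ^2\le Ca^3/k$, which is the claim since $\cos\theta\ge1/2$. ∎

### B.3 Theorem 4(a)

*Proof.* Use the preceding student with $\tan\theta=2\epsilon$ and $k=\lfloor(n-2)/4\rfloor\ge n/9$. Then $\sin\theta>\epsilon$ and $a=16\epsilon\le1$. With $z=\log(8N/\delta)$, the bound (3) holds at every $x\in D$ with probability at least $1-\delta$.

Moving one coordinate by at most $1$ affects at most one summand of $\Phi$, and increases $Z$ by at most $3a/k$. Moving to $x'=x\pm hw$ changes each of $x_1,\dots,x_k$ by at most $k^{-1/2}$. Every term of $\Phi$ is nondecreasing in $s$, so
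$$\Phi(s-ak^{-1/2},x)\le\Phi(s,x')\le\Phi(s+ak^{-1/2},x).$$
This increases $Z$ by at most $ak^{-1/2}$. Thus $|f-f^*|\le Z\le C\epsilon\sqrt{z/n}$ at all the listed points.

Finally, add two copies of a node orthogonal to $w$ with bias $\sqrt d+2$, and give them output weights $\pm\max_i|v_i|$. They cancel, and they are active at all the listed points. Let $o$ be the positive copy. Then $\|g\|_\infty=v_o|f^*-f|$. ∎

### B.4 Theorem 5

*Proof.* Replace each first-layer activation $f_p^*$ of the teacher by a two-layer approximation $f_p$, and absorb its output weights into the next layer. The depth is unchanged, and the loss is at most $L^2\sum_p\mathbb E(f_p-f_p^*)^2$.

(a) Use Theorem 1 with $k=d$. Let $\omega=\max_q\|w_q\|_\infty$. The overlap bound is trivial unless $\omega\le1/3$. Each student direction has the form $\pm(w_{p,j}w_p-e_j)/(1-w_{p,j}^2)^{1/2}$. Its inner product with any $w_q$ has modulus at most $2\omega/\sqrt{1-\omega^2}\le3\omega$.

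(b) Let $\Pi$ be the orthogonal projector onto the span of the $w_p$. Put
$$\rho_j=\|\Pi e_j\|,\qquad y_j=\Pi e_j/\rho_j,\qquad\alpha=d^{-1/(2m+2)} .$$
Note that $\sum_j\rho_j^2=m$. Fix a teacher node with weight $w_p$ and bias $b$, and let $t=w_p^\top x+b$. Let $I=\{j:\|y_j-w_p\|\le\alpha\}$, and take $R,\tau_j,F$ from Lemma 1. Set
$$f_p(x)=\frac2R\sum_{j\in I}H_{1/R}(y_j^\top x+b-\tau_j).$$
The nodes have gradients $-(e_j-\Pi e_j)/\rho_j$, which are orthogonal to every teacher weight. Moreover,
$$F(t-\alpha\|\Pi x\|-1/R)\le f_p\le F(t+\alpha\|\Pi x\|).$$
By (F1), $\|\Pi x\|\le\sqrt{2mz}$ and $|t|\le1+\sqrt{2z}$ except with probability $(2m+2)e^{-z}$. If $R\ge1$, Lemma 1 and integration over $z$ give
$$\mathbb E(f_p-f_p^*)^2\le C_m(\alpha^2+1/R).$$

It remains to show $R\ge c_m\alpha^{-2}$. Realize the $w_p$ as the normalized columns of a $d\times m$ standard Gaussian matrix $Y$ with rows $Y_j$. With probability $1-o(1)$, the matrix $\Sigma=Y^\top Y/d$ is within $d^{-2/5}$ of the identity.

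The map $Y(Y^\top Y)^{-1/2}$ is an isometry. It sends $\Sigma^{-1/2}Y_j$ to $\sqrt d\,\Pi e_j$, and it sends $\Sigma^{1/2}e_p$ to a positive multiple of $w_p$. Consider the rows with $\|Y_j\|\ge1$ and $\big\|Y_j/\|Y_j\|-e_p\big\|\le\alpha/2$. Since $\alpha\ge d^{-1/4}$, for large $d$ each has $j\in I$ and $\rho_j\ge1/(2\sqrt d)$. Their number is binomial with mean at least $c_m\alpha^{m-1}d\to\infty$. So with probability $1-o(1)$,
$$R\ge c_m'\alpha^{m-1}\sqrt d=c_m'\alpha^{-2}.$$
A union bound over the $m$ teacher nodes finishes the proof. ∎

## C Lower Bounds

### C.1 Lemma 3

**Lemma 3 (Smoothing the Edges).** *Let $r\ge15$ be an integer and $0<\beta\le1$. There is a probability measure $\nu=(1+\phi)\mu$ with $-1\le\phi\le\beta$ and $\int|\phi|\,d\mu\le\beta$ such that, with $\hat\phi=\hat\nu-\hat\mu$:*

*(a) $|\hat\phi(\xi)|\le\beta e^{-r}$ for $|\xi|\le2$;*

*(b) $|\hat\nu(\xi)|\le e^{-r}$ for $|\xi|\ge120r^5/\beta$.*

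*Proof.* Put $h=\beta/(40r^4)$, and let $Z$ be a sum of $r$ independent uniform variables on $[-h/r,h/r]$. On polynomials of degree at most $r$, with the inner product of $L^2(\mu)$, define
$$(\mathcal AP)(y)=\mathbb E\,P\big((1-h)y+Z\big).$$
For $|y|\le1$, the argument of $P$ lies in $[-1,1]$ and within $2h$ of $y$. Markov's inequality gives $\|P'\|_\infty\le r^2\|P\|_\infty$, and the Legendre expansion gives $\|P\|_\infty\le(r+1)\|P\|_2$. So $\|\mathcal A-\mathrm{Id}\|\le4hr^3\le1/2$.

Let $Q=(\mathcal A^*)^{-1}1$. Then $\|Q-1\|_2\le8hr^3$ and $\|Q-1\|_\infty\le16hr^4<1$. For every $P$ we have $\langle Q,\mathcal AP\rangle=\langle1,P\rangle$. Taking $P=1$ shows that $Q\mu$ is a probability measure. Let $\nu$ be the law of $(1-h)Y+Z$, where $Y\sim Q\mu$ is independent of $Z$. The same identity says that $\nu$ and $\mu$ have equal moments up to order $r$.

The measure $\nu$ is supported in $[-1,1]$, and its density relative to $\mu$ is at most $(1+16hr^4)/(1-h)\le1+\beta/2$. Since $\int\phi\,d\mu=0$, we get $\int|\phi|\,d\mu\le\beta$.

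For $|\xi|\le2$, Taylor's formula and the matching moments give $|\hat\phi(\xi)|\le\beta2^{r+1}/(r+1)!\le\beta e^{-r}$. For $|\xi|\ge3r/h$, we have $|\hat\nu(\xi)|\le|\mathbb Ee^{\mathrm i\xi Z}|\le(r/(h|\xi|))^r\le e^{-r}$. ∎

### C.2 Theorem 3

*Proof.* Pad the student to width $n$ with orthogonal nodes of output weight zero. We will choose a small constant $c_1\le1/8$, and then a large constant $C_1$. Put
$$r=\lceil C_1\log(4nB/\theta)\rceil,\qquad\kappa=\cot\theta+\|w\|_\infty,\qquad\bar\kappa=\min(1,\kappa),$$
$$\beta=\frac{c_1\bar\kappa}r,\qquad M=\frac{120r^5}\beta,\qquad\Lambda=3r\kappa M=\frac{360\,r^7\max(1,\kappa)}{c_1}.$$
Note that $M\ge1$, $\kappa M\ge1$ and $\max(1,\kappa)\le2/\sin\theta$. Take $\phi$ and $\nu$ from Lemma 3.

**Step 1: each node uses few coordinates.** Call $\xi\in\mathbb R^d$ *sparse* if $\sum_j\min(\xi_j^2,1)\le r$. A sparse vector has at most $r$ coordinates of modulus greater than $1$.

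Let $S_0$ consist of the $\min(r,d)$ coordinates with the largest $|w_j|$. For $1\le i\le n$, let
$$S_i=\{j:\ |\Lambda w_j+su_{i,j}|>1\text{ for some }s\in\mathbb R\text{ such that }\Lambda w+su_i\text{ is sparse}\}.$$
Choose a witness $s$ for each $j\in S_i$. The function $s\mapsto|\Lambda w_j+su_{i,j}|$ is convex, so it exceeds $1$ at the smallest or the largest of the chosen witnesses. Each of these two accounts for at most $r$ coordinates. Hence $|S_i|\le2r$.

**Step 2: a truncated density.** Let $\mathcal F$ be the family of sets contained in at least one of $S_0,\dots,S_n$. Put
$$\phi_T(x)=\prod_{j\in T}\phi(x_j),\qquad\psi=\sum_{T\in\mathcal F}\phi_T,\qquad q_i=\sum_{T\subseteq S_i}\phi_T=\prod_{j\in S_i}(1+\phi(x_j)).$$
The $\phi_T$ are orthogonal, with $\|\phi_T\|_2^2\le\beta^{|T|}$. Therefore
$$\|\psi\|_2^2\le1+(n+1)\big((1+\beta)^{2r}-1\big)\le1+n\bar\kappa .\tag{4}$$
Similarly, $\sum_{T\in\mathcal F}(2\beta)^{|T|}\le(n+1)e^{4r\beta}\le4n$.

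For a function on the cube, write $\hat\psi(\xi)=\mathbb E[\psi(x)e^{\mathrm i\xi^\top x}]$. Then
$$\hat\phi_T(\xi)=\prod_{j\in T}\hat\phi(\xi_j)\prod_{j\notin T}\hat\mu(\xi_j).$$
This has two consequences.

(i) If $\xi$ is not sparse, then $\sum_{T\in\mathcal F}|\hat\phi_T(\xi)|\le4ne^{-r/7}$. This follows from (F3) and $|\hat\phi(\xi_j)|\le\beta\le2\beta e^{-\min(\xi_j^2,1)/7}$.

(ii) If $|\xi_j|\le2$ for all $j\notin S_i$, then $|\hat\psi(\xi)-\hat q_i(\xi)|\le4ne^{-r}$. Indeed, every $T\not\subseteq S_i$ has a factor to which Lemma 3(a) applies.

**Step 3: Fourier estimates.** Put $\delta_0=5ne^{-r/7}$. We claim that for all $\omega\in\mathbb R$,
$$|\hat\psi(\omega w)-\hat q_0(\omega w)|\le\delta_0,\tag{5}$$
$$|\hat\psi(\lambda w+\omega u_i)|\le\delta_0\qquad\text{for }\Lambda\le|\lambda|\le2\Lambda\text{ and }1\le i\le n.\tag{6}$$

If $\omega w$ is sparse, its coordinates outside $S_0$ have modulus at most $1$, and (5) follows from (ii). Otherwise it follows from (i).

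For (6), write $\xi=\lambda w+\omega u_i=(\lambda/\Lambda)\zeta$ with $\zeta=\Lambda w+su_i$. Then $|\zeta_j|\le|\xi_j|\le2|\zeta_j|$. If $\zeta$ is not sparse, neither is $\xi$, and (i) applies. So let $\zeta$ be sparse. Then $|\xi_j|\le2$ outside $S_i$, and (ii) applies.

We show that $\|\zeta\|_\infty>M$. Otherwise, sparsity gives
$$\|\zeta\|_2\le M\sqrt r,\qquad|\zeta^\top w|\le\sqrt r+rM\|w\|_\infty,$$
where the second bound treats the coordinates of modulus at most $1$ and greater than $1$ separately. The part of $\zeta$ orthogonal to $w$ has norm $|s|\sin\theta_i$. Hence $|\zeta^\top w-\Lambda|=|s|\cos\theta_i\le\|\zeta\|_2\cot\theta$. Together these give
$$\Lambda\le\sqrt r+r\kappa M\le2r\kappa M,$$
a contradiction.

So some $j$ has $|\xi_j|\ge|\zeta_j|>M$, and this $j$ lies in $S_i$. Lemma 3(b) gives $|\hat q_i(\xi)|\le|\hat\nu(\xi_j)|\le e^{-r}$, which proves (6).

**Step 4: the test function.** Let $\tilde\chi(\lambda)$ be a negative multiple of $\exp\big(-1/((|\lambda|-1)(2-|\lambda|))\big)$ on $1<|\lambda|<2$, and zero elsewhere. Put $\chi(y)=\int\tilde\chi(\lambda)e^{\mathrm i\lambda y}d\lambda$. This is a real Schwartz function with the standard decay $|\chi(y)|\le Ce^{-c\sqrt{|y|}}$. Choose the multiple so that
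$$\int_0^\infty y\chi(y)\,dy=-\int\tilde\chi(\lambda)\lambda^{-2}d\lambda=1.$$
The test function is $\Psi(x)=\chi(\Lambda t)\,\psi(x)$.

*Correlation with the teacher.* Let $G(s)=\chi(\Lambda s)\sigma(s)$, so that $\mathbb E[\Psi f^*]=\mathbb E[G(t)\psi]$. By (F4) applied to $\chi\sigma$ and rescaling, $\|\tilde G\|_1\le C$. So (5) gives
$$|\mathbb E[G(t)(\psi-q_0)]|\le C\delta_0 .$$

Telescoping gives $|q_0-1|\le2\sum_{j\in S_0}|\phi(x_j)|$. Given $x_j$, the density of $t$ is at most $1$, by (F2) and $|w_j|\le1/2$. So
$$|\mathbb E[G(t)(q_0-1)]|\le2r\beta\|G\|_1\le Cc_1\Lambda^{-2}.$$

Let $p$ be the density of $t$. By (F3), concavity of the logarithm and $4w_j^2\le1$,
$$|\hat p(\omega)|\le\prod_j(1+w_j^2\omega^2/3)^{-1/2}\le(1+\omega^2/12)^{-2}.$$
Thus $p$ is $C$-Lipschitz, and
$$\mathbb EG(t)=\Lambda^{-2}\int_0^\infty y\chi(y)\,p(y/\Lambda)\,dy\ge\Lambda^{-2}\Big(\frac1{10}-\frac C\Lambda\Big).$$
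Since $1/\Lambda\le c_1$, we can fix $c_1$ so that $\mathbb E[\Psi f^*]\ge\Lambda^{-2}/15-C\delta_0$.

*Correlation with the student.* Let $G_i(y)$ be $\sigma(y+b_i)$ multiplied by the trapezoid that equals $1$ on $[-r,r]$ and $0$ outside $[-r-1,r+1]$. By (F4), $\|\tilde G_i\|_1\le Cr^{3/2}(1+|b_i|)$. Expanding $\chi$ and $G_i$ as Fourier integrals and using (6),
$$|\mathbb E[\Psi\,G_i(u_i^\top x)]|\le C\delta_0r^{3/2}(1+|b_i|).$$
By (F1), the truncation changes the node by at most $Ce^{-r}(1+|b_i|)$ in $L^2$, while $\|\Psi\|_2\le C\sqrt n$ by (4). The constant $v_0$ is covered by (6) with $\omega=0$. Hence
$$|\mathbb E[\Psi f]|\le CBnr^{3/2}e^{-r/7}.$$

Since $\Lambda\le Cr^7/\theta$, we can fix $C_1$ so that
$$\mathbb E[\Psi(f^*-f)]\ge\Lambda^{-2}/20.\tag{7}$$

**Step 5: $\psi$ does not concentrate near the teacher's boundary.** We claim
$$\mathbb E\big[|\chi(\Lambda t)|\psi^2\big]\le Cr^{3/2}\Lambda^{-1}\|\psi\|_2^2.\tag{8}$$
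If a function $\varphi$ does not depend on the coordinates in a set $A$, then integrating those first and using (F2) gives
$$\mathbb E\big[|\chi(\Lambda t)|\varphi^2\big]\le\frac{\|\chi\|_1\,\|\varphi\|_2^2}{\Lambda\,\|w_A\|_2}.\tag{9}$$

*Case 1: some $w_j^2\ge1/(10r)$.* Write $\psi=\psi'+\phi(x_j)\psi''$, where $\psi'$ and $\psi''$ do not depend on $x_j$. Since $\mathcal F$ is closed under subsets, both are sub-sums of $\psi$ and have norm at most $\|\psi\|_2$. Now use $\psi^2\le2\psi'^2+2\psi''^2$ and (9) with $A=\{j\}$.

*Case 2: all $w_j^2<1/(10r)$.* Greedily form $2r+1$ disjoint sets $A_l$ with $1/(10r)\le\|w_{A_l}\|_2^2\le1/(5r)$. Every $T\in\mathcal F$ misses one of them. Assigning each $T$ to a set that it misses gives an orthogonal decomposition $\psi=\sum_l\psi_l$, where $\psi_l$ does not depend on $A_l$. Now use $\psi^2\le(2r+1)\sum_l\psi_l^2$ and (9).

**Step 6: conclusion.** Cauchy–Schwarz, with (4), (7) and (8), gives
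$$\mathbb E\big[|\chi(\Lambda t)|(f^*-f)^2\big]\ge\frac{c}{\Lambda^3r^{3/2}(1+n\bar\kappa)}.\tag{10}$$
The function $\chi$ is bounded, $\Lambda\le Cr^7/\sin\theta$, and $\bar\kappa\le2(\cos\theta+\|w\|_\infty)$. The theorem follows. ∎

### C.3 Corollary 1

*Proof.* With probability $1-o(1)$, we have $\|w\|_\infty\le2\sqrt{\log d/d}$ and $\|w\|_1\ge\sqrt d/2$. Assumption 1 then holds for large $d$ by (F2), and Theorem 3 gives the lower bound.

If $\cot\theta\ge6/\sqrt d$, then $\cos\theta\ge d^{-1/2}$, and Theorem 2 with $k=\lfloor n/4\rfloor$ gives the upper bound. Otherwise $\cos\theta<6/\sqrt d$ and $\sin\theta\ge1/2$. Use Theorem 1 with $k=\lfloor n/2\rfloor$, for which $R\ge k\|w\|_1/d\ge k/(2\sqrt d)$. ∎

### C.4 Theorem 4(b)

*Proof.* Put $\ell=\log(4nB/\epsilon)$ and $\theta=\epsilon/(C_2\ell)$, where $C_2$ is a large constant. Let $f$ have width at most $n$, size at most $B$ and no $\epsilon$-aligned node.

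*Removing nearly parallel nodes.* Suppose $\theta_i<\theta$, and let $s_i=\operatorname{sign}(u_i^\top w)$. Then $\|s_iu_i-w\|\le\theta$ and $|s_ib_i-b|>\epsilon$. Let $E$ be the event that $|t|\le\epsilon/2$ and $|(s_iu_i-w)^\top x|\le\epsilon/2$ for all such $i$. On $E$ each of these nodes has a fixed activation state. So they sum to an affine function $y^\top x+y_0$ with $\|y\|+|y_0|\le B$.

Choose a unit vector $e\perp w$. The vectors $y/2\pm Be$ sum to $y$ and have angle at least $\pi/4$ from $w$. A linear function is a difference of two ReLUs along its own direction. We therefore obtain a $\theta$-unspecialized student $f'$, of width at most $n+4$ and size at most $8B$, that equals $f$ on $E$.

Take $r$ and $\Lambda$ from Section C.2 for the parameters $(n+4,8B,\theta)$. By (10),
$$\mathbb E\big[|\chi(\Lambda t)|(f^*-f')^2\big]\ge\Gamma:=\frac{c}{\Lambda^3r^{3/2}n}.$$
We have $\Lambda\epsilon\ge C_2\ell^8$, which controls $\chi(\Lambda t)$ when $|t|>\epsilon/2$. By (F1), the other conditions defining $E$ fail with probability at most $2ne^{-C_2^2\ell^2/8}$. Since $\|f-f'\|_4\le CB$,
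$$\mathbb E\big[|\chi(\Lambda t)|(f-f')^2\big]\le CB^2\sqrt n\,e^{-c\sqrt{C_2}\,\ell}.$$
On the other hand, $\Gamma\ge C_2^{-C}e^{-C\ell}$. So we can fix $C_2$ to make the last display at most $\Gamma/4$. The triangle inequality then gives
$$\mathbb E\big[|\chi(\Lambda t)|(f^*-f)^2\big]\ge\Gamma/4 .$$

*Passing to the sample.* Put $\gamma^2=\Lambda\Gamma/(8\|\chi\|_1)$. Since $r\le C\ell$ and $\Lambda\le C\ell^8/\epsilon$, we have $\gamma\ge c\epsilon/(\ell^9\sqrt n)$.

By (F2), $\mathbb E|\chi(\Lambda t)|\le\|\chi\|_1/\Lambda$. So the region $|f^*-f|\le\gamma$ contributes at most $\Gamma/8$ to the last expectation. Cauchy–Schwarz on its complement gives
$$\mathbb P(|f^*-f|>\gamma)\ge p_0:=c\,\Gamma^2/B^4\ge1/\mathrm{poly}(n,B,1/\epsilon).$$

Neither $\gamma$ nor $p_0$ depends on $f$. Each set $\{|f^*-f|>\gamma\}$ is a union of two superlevel sets of two-layer ReLU networks of width $n+1$. These sets form a class of VC dimension $V\le\mathrm{poly}(n,d)$ (Bartlett et al., 2019). By the $\varepsilon$-net theorem (Blumer et al., 1989), with probability at least $1-\delta$, a sample of size
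$$Cp_0^{-1}\big(V\log(2/p_0)+\log(2/\delta)\big)$$
meets every such set of measure at least $p_0$. On this event, every student under consideration that has no $\epsilon$-aligned node has error greater than $\gamma$ at some point of $D$. ∎
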